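# Sharp Boundary Regularity Thresholds for Optimal Control under Stochastic Target Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An almost sure terminal constraint forces a controlled diffusion to stay above the graph of the value function $w$ of a stochastic target problem. For smooth $w$, Bouchard, Elie and Imbert reduced this state constraint to a Dirichlet condition. We determine how rough $w$ may be. We assume that $w$ is a viscosity subsolution of the target equation and that, for bounded slopes, the control is a Lipschitz function of the volatility of the hedging error. In this class, the reduction holds if $w$ is Lipschitz in space, and for every weaker modulus of continuity there is a counterexample. Suppose in addition that the volatility of the underlying is $\kappa$-Lipschitz in that of the hedging error for all slopes, and that the first Lipschitz constant grows polynomially with the slope. The threshold is then $\kappa^{-1}r\sqrt{2\log\log(1/r)}$, and the constant is sharp. For $L$-Lipschitz $w$, the worst-case Hölder exponent of the value function at the boundary is $\exp(-\kappa^2L^2/2+O(\kappa L))$ as $\kappa L\to\infty$.

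**Key words:** State constraints, stochastic targets, Dirichlet condition, irregular boundary points, law of the iterated logarithm.

**Mathematical subject classifications:** Primary 93E20, 49L25; secondary 60J60.

## 1 Introduction

This paper concerns the boundary behavior of the value function

$$V(t,z):=\sup\big\{\mathbb E[f(Z^\nu_{t,z}(T))]\ :\ g(Z^\nu_{t,z}(T))\ge0\ \text{ a.s.}\big\},\tag{1.1}$$

where $g$ is non-decreasing in its last variable and $Z=(X,Y)\in\mathbb R^d\times\mathbb R$ solves

$$dX=\mu_X(X,\nu)\,ds+\sigma_X(X,\nu)\,dW,\qquad dY=\mu_Y(Z,\nu)\,ds+\sigma_Y(Z,\nu)^\top dW.\tag{1.2}$$

Bouchard, Elie and Imbert [3] introduced this problem with portfolio management in mind. It now also appears in Stackelberg games [12] and in contract theory [1].

By the geometric dynamic programming principle of Soner and Touzi [17], admissible trajectories satisfy $Y\ge w(\cdot,X)$, where $w(t,x)$ is the infimum of the values of $y$ from which the constraint can be met. If $w$ is smooth, the slack $Y-w(\cdot,X)$ has volatility $N^\nu(Z,Dw)$, where

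$$N^u(z,p):=\sigma_Y(z,u)-\sigma_X(x,u)^\top p .$$

We call a zero of $u\mapsto N^u(z,p)$ a *hedge*. Suppose that $w\in C^{1,2}$ and that the hedge $\hat u$ is unique and interior to the control set. Under further conditions on the coefficients, Proposition 3.2 of [3] shows that the trace $\mathcal V$ of $V$ on the graph of $w$ solves the linear equation $-\mathcal L^{\hat u}_X\mathcal V=0$. When this equation has a comparison principle, $\mathcal V$ is an average of the values of $f$ on the graph, and it serves as a Dirichlet datum for the Hamilton-Jacobi-Bellman equation. We call this the *Dirichlet reduction*.

The reduction has recently been extended to expectation constraints by Bouchard, Gnecco Heredia, Moreau and Pham [5], and to non-unique hedges by Bayraktar, Ding and Ekren [2]. The latter also show that it can fail if the lower bound on the coefficients in [3, Assumption 3.4] is dropped. All these results need a smooth $w$. But $w$ solves a degenerate equation and need not be smoother than its terminal value.

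Here we keep good coefficients and ask how much regularity of $w$ is needed. We assume that $w$ is a subsolution of the target equation (Assumption 2.1). We also assume that the hedge is *stable* (Definition 2.2), which is a uniform version of the sufficient condition in [3, Remark 3.8(ii)]. Within this class we prove the following.

1. The reduction holds if $w$ is Lipschitz in $x$, uniformly in $t$. For **every** modulus $\omega$ with $\omega(r)/r\to\infty$, it fails for some problem in which $w$ has modulus $o(\omega)$.
2. In the smaller class of $\kappa$-*stable* hedges, it holds for the modulus $c\,r\sqrt{\log\log(1/r)}$ if $c<\sqrt2/\kappa$. It fails for a linear system if $c>\sqrt2/\kappa$.
3. If $w$ is $L$-Lipschitz and the hedge is $\kappa$-stable with $\kappa L\ge2$, the best boundary Hölder exponent of $V$ that can be guaranteed lies between $e^{-(\kappa L+4)^2/2}$ and $4e^{-(\kappa L-1)^2/2}$.

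In our counterexamples the only hedge is $u=0$, for every slope, and it freezes the system. The reduced equation is therefore $\partial_t\mathcal V=0$, which contains no derivative of $w$, and yet it is false. In the first example, a deterministic control lifts the state off the boundary with probability one.

Several ingredients have antecedents. The positive results compare two trajectories by means of a homogeneous barrier on a cone, in the spirit of Miller's barriers for uniformly elliptic operators [15]. The quotient of the differences of two trajectories is the basic object in the theory of Lipschitz decoupling fields; see [14] in dimension one, and [11] in any dimension under a smallness condition on the Lipschitz constants. We need no smallness. The Appendix adapts the distance function approach to viability of [8]. The linear example uses tangential motion with a deterministic radius, as in [9, 13]. This brings in Khinchin's law, as in Petrovskii's criterion [16], and square root boundaries, as in [7].

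Section 2 sets up the problem and Section 3 states the results. The counterexamples are built in Section 4, and Section 5 lists some open points. The positive results are proved in Section 6, using a viability lemma established in the Appendix.

**Notations:** We write $z=(x,y)$, and $|\cdot|$ is the Euclidean norm of vectors and matrices. The coefficients of $Z$ are $\mu_Z,\sigma_Z$. The Dynkin operators of $X$ and $Z$ for a constant control $u$, including $\partial_t$, are $\mathcal L_X^u$ and $\mathcal L_Z^u$. For a symmetric matrix $A$ we set $A[\xi]:=\xi^\top A\xi$. Constants $C$ may change from line to line. Statement numbers in [3] refer to the version of March 2009.

## 2 The control problem and its Dirichlet reduction

### 2.1 Problem formulation

We use the framework of [3]. The process $W$ is the canonical $d$-dimensional Brownian motion, $U\subset\mathbb R^d$ is closed, and the coefficients in (1.2) are Lipschitz in all their variables. Let $\mathcal U$ be the set of square integrable, progressively measurable, $U$-valued processes. Let $\mathcal U^t$ consist of those that depend only on the increments of $W$ after $t$. The supremum in (1.1) is over the admissible controls

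$$\mathcal U_{t,z}:=\{\nu\in\mathcal U^t:\ g(Z^\nu_{t,z}(T))\ge0\text{ a.s.}\}.$$

The function $g$ is Borel, and non-decreasing and right-continuous in $y$. The reward $f$ will always be bounded and continuous. Set $w(t,x):=\inf\{y:\mathcal U_{t,x,y}\neq\emptyset\}$.

**Standing assumption** (as in [3]): $w$ is continuous on $[0,T)\times\mathbb R^d$ and has a continuous extension to $t=T$, still written $w$, with $g(\cdot,w(T,\cdot))\ge0$.

Define the slack and the spatial modulus of $w$ by

$$\Delta(t,z):=y-w(t,x),\qquad \omega_w(r):=\sup\{|w(t,x)-w(t,x')|:\ t\le T,\ |x-x'|\le r\}.$$

The function $\omega_w$ is non-decreasing and subadditive. We use two facts from [3, Remark 2.1 and Corollary 2.1]. For $t<T$, the set $\mathcal U_{t,z}$ is non-empty if $\Delta(t,z)>0$, and

$$\nu\in\mathcal U_{t,z}\ \Longrightarrow\ \Delta(\cdot,Z^\nu_{t,z})\ge0\ \text{ on }[t,T]\ \text{ a.s.}\tag{2.1}$$

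Let $V_*$ and $V^*$ be the lower and upper limits of $V$ from the set $\{t<T,\ \Delta>0\}$.

**Definition 2.1.** *The Dirichlet reduction holds if, for each $t<T$ and $x\in\mathbb R^d$, there is a probability measure $m_{t,x}$ on the graph of $w(T,\cdot)$ such that, for all bounded continuous $f$,*

$$V_*(t,x,w(t,x))=V^*(t,x,w(t,x))=\int f\,dm_{t,x}=:\mathcal V(t,x).$$

### 2.2 Conditions on the hedge

**Assumption 2.1.** *If $\phi$ is smooth and $w-\phi$ has a local maximum equal to $0$ at $(t,x)\in(0,T)\times\mathbb R^d$, then some $u\in U$ satisfies*

$$N^u(z,D\phi(t,x))=0\quad\text{and}\quad\mu_Y(z,u)-\mathcal L^u_X\phi(t,x)\le0,\qquad z=(x,w(t,x)).$$

**Remark 2.1.** This is the subsolution half of equation (3.16) in [3]. It is automatic if a unique hedge exists for all $(z,p)$ and is locally Lipschitz in $(z,p)$; see [4, Theorem 2.1].

**Definition 2.2.** *For $R,\kappa,k>0$, condition $H(R;\kappa,k)$ means that, for all $z$, all $|p|\le R$ and all $u,u'\in U$,*

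$$|u-u'|\le k\,|N^u(z,p)-N^{u'}(z,p)|,\qquad |\sigma_X(x,u)-\sigma_X(x,u')|\le\kappa\,|N^u(z,p)-N^{u'}(z,p)|.$$

*The hedge is **stable** if, for every $R$, this holds for some $\kappa,k$. It is **$\kappa$-stable** if $H(R;\kappa,k(R))$ holds for every $R$, with $k$ of polynomial growth.*

**Remark 2.2.** Since $\sigma_X$ is Lipschitz, the first inequality implies the second with some $\kappa$. Stability is therefore the inequality of [3, Remark 3.8(ii)] with $\rho_2=0$ and with $\rho_1$ depending only on the slope.

## 3 Thresholds for the Dirichlet reduction

### 3.1 Formal discussion

Let $(\xi,\eta)$ be the difference between a trajectory above an $L$-Lipschitz graph and a trajectory on it. Then $\theta:=\eta/|\xi|\ge-L$. Stability says that the controls cannot drive the trajectories apart without putting noise into $\theta$.

An efficient way to offset this noise is to move $\xi$ orthogonally to itself, so that $|\xi|$ only grows. In the clock $\log|\xi|^2$, the process $\kappa\theta$ is then a standard Ornstein-Uhlenbeck process. It needs a time of about $e^{\kappa^2L^2/2}$ to reach $-\kappa L$. Growing from size $r$ to size $1$ takes a time of order $\log(1/r)$.

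This suggests a Hölder exponent close to $e^{-\kappa^2L^2/2}$. It also suggests a transition when the slope $L$ at scale $r$ satisfies $\kappa^2L^2=2\log\log(1/r)$. If $\kappa$ may grow freely with the slope, no room should be left beyond Lipschitz graphs.

### 3.2 Main results

The counterexamples violate Definition 2.1 in the following strong sense.

**(F)** *We have $w(\cdot,0)=0$, and there is a bounded Lipschitz $f\ge0$, vanishing on the graph of $w(T,\cdot)$, such that $V_*(t,0)=0<V^*(t,0)$ for all $t<T$.*

**Theorem 3.1** (Lipschitz continuity is the exact threshold).

1. *If Assumption 2.1 holds, the hedge is stable and $\omega_w(r)=O(r)$, then the Dirichlet reduction holds.*
2. *Let $\omega$ be any positive function with $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a problem with $d=2$, $U$ a ball and $C^1$ coefficients, which satisfies Assumption 2.1, has a stable hedge and $\omega_w=o(\omega)$, and for which (F) holds. In this problem, an admissible trajectory started on the boundary immediately enters $\{\Delta>0\}$, almost surely.*

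**Theorem 3.2** (Iterated logarithm threshold). *Fix $\kappa>0$.*

1. *The Dirichlet reduction holds if Assumption 2.1 holds, the hedge is $\kappa$-stable, and*
$$\liminf_{r\downarrow0}\frac{\omega_w(r)}{r\sqrt{\log\log(1/r)}}<\frac{\sqrt2}{\kappa}.\tag{3.1}$$
2. *For each $c>\sqrt2/\kappa$ there is a problem with $d=3$, $U$ a ball and linear coefficients, which satisfies Assumption 2.1, has a $\kappa$-stable hedge and $\omega_w(r)=c\,r\sqrt{\log\log(1/r)}$ for small $r$, and for which (F) holds.*

**Theorem 3.3** (Boundary Hölder exponent). *Fix $\kappa,L>0$ with $\lambda:=\kappa L\ge2$.*

1. *Suppose that Assumption 2.1 holds, that $\omega_w(r)\le Lr$ for all $r$, and that $H(L;\kappa,k)$ holds for some $k$. Then the Dirichlet reduction holds. Set $\gamma:=e^{-(\lambda+4)^2/2}$. For bounded Lipschitz $f$ there is a constant $C$ such that*
$$|V(t,z)-\mathcal V(t,\hat x)|\le C\,|z-(\hat x,w(t,\hat x))|^{\gamma}\tag{3.2}$$
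*whenever $t<T$, $\Delta(t,z)>0$ and $\hat x\in\mathbb R^d$.*
2. *There is a problem satisfying these hypotheses, with linear coefficients and a $\kappa$-stable hedge, for which (3.2) is false for every exponent larger than $\bar\gamma:=4e^{-(\lambda-1)^2/2}$.*

The positive statements rest on a property of trajectories.

**Proposition 3.1.** *Assume the hypotheses of part 1 of any of the three theorems. Let $t<T$ and $\hat z=(x,w(t,x))$. There is a continuous process $\hat Z$ on $[t,T]$, with $\hat Z(t)=\hat z$ and $\Delta(\cdot,\hat Z)=0$, such that*

$$\sup_{[t\vee t_n,T]}|Z^{\nu^n}_{t_n,z_n}-\hat Z|\to0\quad\text{in probability}$$

*whenever $(t_n,z_n)\to(t,\hat z)$ and $\nu^n\in\mathcal U_{t_n,z_n}$.*

**Remark 3.1.** Taking constant sequences shows that every admissible trajectory from $(t,\hat z)$ equals $\hat Z$. The boundary is thus absorbing. If $w$ is smooth and the feedback $\hat u$ generates an admissible control, then $\hat Z$ is the corresponding trajectory and $\mathcal V$ is given by the Feynman-Kac formula for the equation of [3, Proposition 3.2].

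## 4 The counterexamples

This section proves part 2 of each theorem.

### 4.1 Systems frozen by their hedge

**Lemma 4.1.** *Let $U$ be a closed ball centered at $0$. Suppose that the coefficients depend only on $u$ and vanish at $u=0$, and that the hedge is stable. Let $g(x,y)=y-\psi(x)$ with $\psi$ uniformly continuous. Then $w(t,\cdot)=\psi$, and the Standing assumption and Assumption 2.1 hold. If $f\ge0$ is bounded, Lipschitz and zero on the graph of $\psi$, then $V_*(t,x,\psi(x))=0$ for all $t<T$ and all $x$.*

**Proof.** Let $\tilde\psi\le\psi$ be $C^2$ with bounded first and second derivatives. The process $Y-\tilde\psi(X)$ has volatility $N:=N^\nu(Z,D\tilde\psi(X))$. Its drift is bounded by $C|\nu|$, and hence by $C|N|$, by stability with $u'=0$. It is therefore a martingale under a measure $\mathbb Q\sim\mathbb P$ whose Girsanov kernel is bounded independently of $\nu$. For $\nu\in\mathcal U_{t,z}$ we get

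$$0\le\mathbb E^{\mathbb Q}[Y_T-\psi(X_T)]\le y-\tilde\psi(x).\tag{4.1}$$

By mollification, $\psi$ is a uniform limit of such functions $\tilde\psi$, so $w\ge\psi$. The control $\nu=0$ gives $w\le\psi$. Assumption 2.1 holds with $u=0$, because $\partial_t\phi=0$ at a contact point.

Fix $x$. For large $A$, the function $\psi+A\sqrt{1+|\cdot-x|^2}$ has a minimizer $x_A$, and $x_A\to x$ as $A\to\infty$. So some $\tilde\psi$ as above equals $\psi$ at $x_A$. For admissible controls from $(t,x_A,y)$, inequality (4.1) gives $\mathbb E^{\mathbb Q}[f(Z_T)]\le C(y-\psi(x_A))$. By the Cauchy-Schwarz inequality,

$$V(t,x_A,y)\le C_A\,(y-\psi(x_A))^{1/2}.$$

Let $y\downarrow\psi(x_A)$, and then $A\to\infty$. $\square$

**Remark 4.1.** These systems satisfy Assumptions 3.1, 3.2 and 3.3(ii) of [3], with $\hat u=0\in\operatorname{int}(U)$. They also satisfy the sufficient condition for Assumption 3.4 given in Remark 3.8(ii) there. Only the smoothness of $w$ is missing.

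### 4.2 An arbitrary non-Lipschitz modulus

**Proof of Theorem 3.1(2).** Small controls will move the state almost along a line, whose slope tends slowly to infinity as the control tends to $0$. At each scale, the graph of $\psi$ will have nearly that slope.

**1. The target.** Choose a smooth $\ell:\mathbb R\to[1,\infty)$ with $\ell=1$ on $(-\infty,1]$ and

$$0\le\ell'(s)\le1/s\ \text{ for }s\ge1,\qquad \ell(\infty)=\infty,\qquad \ell(\log(1/r))=o(\omega(r)/r).$$

Any sufficiently slow growth will do. Set $\psi(x):=x_1\,\ell(\log(1/|x_1|))$, with $\psi=0$ when $x_1=0$. For $x_1\neq0$ we have $0\le\partial_{x_1}\psi\le\ell(\log(1/|x_1|))$. Since $\ell'\le1\le\ell$, the modulus of $\psi$ is at most

$$2\int_0^r\ell(\log(1/v))\,dv\le4r\,\ell(\log(1/r))=o(\omega(r)).$$

**2. The system.** Identify $\mathbb R^2$ with $\mathbb C$. Let $s_0:=6^4$ and $U:=\{|u|\le e^{-s_0}\}$, and set

$$b(s):=\frac{1+i\,s^{-3/4}}{\ell(s)},\qquad \Sigma(u):=b(\log(1/|u|))\,u,\qquad\Sigma(0):=0 .$$

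Consider

$$dX^1=\Sigma(\nu)^\top dW,\qquad dX^2=0,\qquad dY=\nu^1dt+\nu^\top dW .$$

We have $|b'(s)|\le3/(s\,\ell(s))$. Both $b$ and $b'$ vanish at infinity, so $\Sigma$ is $C^1$ and Lipschitz on $U$.

We check stability. With $s=\log(1/|u|)$, we have $N^u(z,p)=A(s)u$, where $A:=1-p_1b$. For $s\ge s_0$,

$$|A'(s)|\le3s^{-1/4}\,|\operatorname{Im}A(s)|\le\tfrac12|A(s)|.\tag{4.2}$$

The function $A$ never vanishes. It tends to $1$ as $s\to\infty$, uniformly for $|p|\le R$. Hence $|A|\ge2/k$ for $|p|\le R$ and some $k=k(R)$.

By (4.2), $|A(s)|e^{-s}$ is strictly decreasing. So $u\mapsto A(s)u$ is a homeomorphism of $U$ onto a disc. Away from $0$, its differential has smallest singular value at least $|A|-|A'|\ge1/k$. The disc is convex, so the inverse map is $k$-Lipschitz. The hedge is therefore stable, and Lemma 4.1 applies.

**3. Leaving the boundary.** The problem is time-homogeneous and $T>0$ is arbitrary, so we may start at time $0$. Start from $z=0$ and use, for $t\le T\wedge1/6$, the deterministic control

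$$\nu_t:=(\alpha_t,0),\qquad\alpha_t:=\exp(-t^{-4}).$$

Write $\ell_t:=\ell(t^{-4})$, so that $|\dot\ell_t|\le4/t$. Then

$$\ell_t\,dX^1_t=\alpha_t(dW^1_t+t^3dW^2_t),\qquad dY_t=\alpha_t(dt+dW^1_t).$$

By l'Hôpital's rule, for $m\ge0$ and $j=1,2$,

$$\int_0^tr^m\alpha_r^j\,dr\sim\frac{t^{m+5}\alpha_t^j}{4j}\qquad\text{as }t\downarrow0.\tag{4.3}$$

A Wiener integral with variance $v(t)$ is a time-changed Brownian motion. It is therefore a.s. $O(\sqrt{v\log\log(1/v)})$ as $t\downarrow0$. The variances of $X^1_t$ and $\int_0^tr^3\alpha_r\,dW^2_r$ are $O(t^5\alpha_t^2)$ and $O(t^{11}\alpha_t^2)$. Since $\log\log(1/\alpha_t)=4\log(1/t)$, almost surely

$$X^1_t=o(t^2\alpha_t),\qquad\int_0^tr^3\alpha_r\,dW^2_r=o(t^5\alpha_t).\tag{4.4}$$

In particular $\ell_tX^1_t\to0$, and integration by parts gives

$$Y_t-\ell_tX^1_t=\int_0^t\alpha_r\,dr-\int_0^tr^3\alpha_r\,dW^2_r-\int_0^t\dot\ell_rX^1_r\,dr .$$

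By (4.3) and (4.4), the last integral is $O(t^6\alpha_t)$. Next, $\ell'\le t^4$ on $[t^{-4},\infty)$, and $v\log(1/v)$ is increasing near $0$. So, for small $t$,

$$|\psi(X_t)-\ell_tX^1_t|\le t^4|X^1_t|\log\frac{\alpha_t}{|X^1_t|}\le2t^6\alpha_t\log(1/t).$$

Combining these estimates,

$$Y_t-\psi(X_t)\sim\tfrac14\,t^5\alpha_t\qquad\text{as }t\downarrow0,\ \text{ a.s.}$$

Thus $\tau:=\inf\{t>0:Y_t\le\psi(X_t)\}$ is a.s. positive. Choose $t_1\in(0,T\wedge1/6)$ with $\mathbb P[\tau>t_1]>0$, and switch the control to $0$ at time $\tau\wedge t_1$. The resulting control is admissible from $z=0$, and hence from $(0,y)$ for every $y>0$.

Take $f:=1\wedge\operatorname{dist}(\cdot,\{y\le\psi(x)\})$. Letting $y\downarrow0$ gives $V^*(0,0)\ge\mathbb E[f(Z_T)]>0$. Lemma 4.1 gives $V_*(0,0)=0$. $\square$

**Remark 4.2.** The graph of $\psi$ is a $C^1$ surface, with a vertical tangent plane along $x_1=0$. So the reduction can fail in a $C^1$ domain.

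### 4.3 A linear system

Let $d=3$, let $U$ be the unit ball, and consider

$$dX^1=\kappa\nu^1dW^3,\qquad dX^2=\kappa\nu^2dW^3,\qquad dX^3=0,\qquad dY=\nu^\top dW.$$

Here $N^u(z,p)=(u_1,u_2,u_3-\kappa p_1u_1-\kappa p_2u_2)$. So $H(R;\kappa,1+\kappa R)$ holds for all $R$, and the hedge is $\kappa$-stable.

Let $\omega$ be continuous, concave and non-decreasing, with $\omega(0)=0$ and $\omega>0$ on $(0,\infty)$. Take $\psi(x):=-\omega(|x|)$ and $f(x,y):=1\wedge y^+$. By Lemma 4.1, $w=\psi$, $\omega_w=\omega$ and $V_*(t,0)=0$.

Start at time $t$ from the interior point $z_r:=((r,0,0),0)$, where $r>0$, and use the feedback $\nu=(-X^2,X^1,0)/|X|$. Itô's formula gives $|X_{t+s}|^2=r^2+\kappa^2s$. The state thus stays where the feedback is Lipschitz, and a strong solution exists. The process $B_s:=Y_{t+s}$ is a standard Brownian motion. Set

$$\tau_r:=\inf\big\{s>0:\ B_s\le-\omega\big(\sqrt{r^2+\kappa^2s}\big)\big\}.$$

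Given $s_1\in(0,T-t]$, switching the control to $0$ at time $t+\tau_r\wedge s_1$ makes it admissible. The Brownian bridge decomposition shows that $\mathbb P[\tau_r>s_1\,|\,B_{s_1}=v]$ is non-decreasing in $v$. Non-decreasing functions of $B_{s_1}$ are non-negatively correlated, so

$$V(t,z_r)\ge\mathbb E\big[(1\wedge B_{s_1}^+)\mathbf 1_{\tau_r>s_1}\big]\ge\mathbb E[1\wedge B^+_{s_1}]\ \mathbb P[\tau_r>s_1].\tag{4.5}$$

**Proof of Theorem 3.2(2).** Let $\omega(r)=c\,r\sqrt{\log\log(1/r)}$ on a small interval $(0,r_0]$ on which this function is increasing and concave, and let $\omega$ be constant beyond $r_0$. Then

$$\omega(\kappa\sqrt s)\sim c\kappa\sqrt{s\log\log(1/s)},\qquad c\kappa>\sqrt2 .$$

By the law of the iterated logarithm, for small $s_1$ the event $\{B_s>-\omega(\kappa\sqrt s)\text{ on }(0,s_1]\}$ has probability at least $1/2$. Hence $\mathbb P[\tau_r>s_1]\ge1/2$ for every $r$. Letting $r\downarrow0$ in (4.5) gives $V^*(t,0)>0$. $\square$

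**Proof of Theorem 3.3(2).** Let $\omega(r)=Lr$ and $q_s:=\sqrt{s+r^2/\kappa^2}$. Then $\tau_r$ is the first time at which $B/q$ reaches $-\lambda$. Define $G$ on $[-\lambda,\infty)$ by

$$G(-\lambda)=0,\qquad G'(\theta)=a_0\,e^{\theta^2/2}(1\wedge\theta^-),$$

where $a_0$ is chosen so that $G=1$ on $[0,\infty)$. Integrating over $[-\lambda,1-\lambda]$ gives $4a_0\le\bar\gamma$. Comparing the integrals of $G'$ over $[-2,-1]$ and $[-1,0]$ gives $G\ge1/2$ on $[-1,0]$. Therefore, almost everywhere,

$$G''-\theta G'=-a_0e^{\theta^2/2}\mathbf 1_{(-1,0)}\ge-\bar\gamma\,G .$$

Since $G'$ is Lipschitz, Itô's formula applies to $q^{\bar\gamma}G(B/q)$. Up to $\tau_r$, its drift is $\frac12q^{\bar\gamma-2}(G''-\theta G'+\bar\gamma G)\ge0$. It follows that

$$(r/\kappa)^{\bar\gamma}\le q_{s_1}^{\bar\gamma}\,\mathbb P[\tau_r>s_1].$$

By (4.5), $V(t,z_r)\ge C^{-1}r^{\bar\gamma}$ for $r\le1$. On the other hand, $|z_r|=r$, and $\mathcal V=0$ because $f$ vanishes on the graph. $\square$

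## 5 Possible extensions

Our positive results use constants that are uniform in the state, whereas the assumptions of [2, 3] are local. We also do not treat non-unique hedges. The smooth-boundary theorems of those papers are therefore not special cases of ours.

We leave open the case of equality in (3.1), and the term of order $\kappa L$ in the logarithm of the Hölder exponent. For non-smooth $w$, we identify $\mathcal V$ through the process $\hat Z$ and do not derive an equation for it. We neither use nor prove the existence of an admissible control at boundary points.

## 6 Proof of the positive results

We work in one of two cases, both of which include Assumption 2.1.

- **Case (L):** the hypotheses of Theorem 3.3(1). By subadditivity of $\omega_w$, this covers Theorem 3.1(1), after enlarging $\kappa$ if necessary.
- **Case (K):** the hypotheses of Theorem 3.2(1).

In case (K), choose $c\in(0,\sqrt2/\kappa)$ and $r_n\downarrow0$ such that $\omega_w(r_n)\le R_nr_n$, where $R_n:=c\sqrt{\log\log(1/r_n)}$. Subadditivity gives

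$$\omega_w(r)\le R_nr+R_nr_n\qquad\text{for all }r\ge0.\tag{6.1}$$

### 6.1 A barrier on a cone

For a $(d+1)\times d$ matrix $S$, let $S_X$ denote its first $d$ rows and $S_Y^\top$ its last row.

**Lemma 6.1.** *Let $\lambda\ge1$, $\gamma:=e^{-(\lambda+4)^2/2}$ and $\Gamma:=\{\zeta=(\xi,\eta)\neq0:\eta\ge-\lambda|\xi|\}$. There is a function $\rho$, of class $C^2$ near $\Gamma$, which satisfies on $\Gamma$*

$$\frac{|\zeta|^\gamma}{4\lambda}\le\rho\le8|\zeta|^\gamma,\qquad0<|\zeta|\,\partial_\eta\rho\le4\lambda\rho,\qquad|D\rho|+|\zeta||D^2\rho|\le C\lambda^4\partial_\eta\rho,\tag{6.2}$$

*with $C$ depending only on $d$. Moreover, if $|S_X|\le|S_Y-S_X^\top p|$ for all $|p|\le\lambda$, then on $\Gamma$*

$$\operatorname{Tr}[SS^\top D^2\rho]\le-\frac{\partial_\eta\rho}{2|\zeta|}\min_{|p|\le\lambda}|S_Y-S_X^\top p|^2.\tag{6.3}$$

**Proof.** Let $\theta_0:=(1-\gamma)/4\in[1/8,1/4]$. Set $F(\theta):=(\theta/\theta_0)^\gamma$ for $\theta\ge\theta_0$, and continue $F$ to the left by

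$$F'(\theta)=\frac\gamma{\theta_0}\exp\Big(4(\theta_0-\theta)+\frac{(\theta^-)^2}2\Big).$$

Then $F''=-(4+\theta^-)F'$ for $\theta\le\theta_0$. The ratio $F''/F'$ tends to $-4$ from both sides of $\theta_0$, so $F\in C^2$.

On $[-\lambda,\theta_0]$ we have $F'\le F'(-\lambda)\le8e^{-7}$. Since $F'\le-F''/4$, we also have $1-F\le F'(-\lambda)/4$ there. Hence

$$4\gamma\le F'\le1,\qquad\tfrac12\le F\le1\qquad\text{on }[-\lambda,\theta_0].\tag{6.4}$$

Define $\rho(\xi,\eta):=|\xi|^\gamma F(\eta/|\xi|)$.

Where $\eta\ge\theta_0|\xi|$, we have $\rho=(\eta/\theta_0)^\gamma$. This formula extends $\rho$ smoothly to $\xi=0$. In this region $\eta\le|\zeta|\le2\eta/\theta_0$, which gives (6.2). The trace in (6.3) equals $-(1-\gamma)\,\partial_\eta\rho\,|S_Y|^2/\eta$, which gives (6.3) with $p=0$.

In the rest of $\Gamma$, put $r=|\xi|$, $e=\xi/r$ and $\theta=\eta/r\in[-\lambda,\theta_0]$. Then $r\le|\zeta|\le2\lambda r$ and

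$$\partial_\eta\rho=r^{\gamma-1}F',\qquad D_\xi\rho=r^{\gamma-1}(\gamma F-\theta F')\,e.$$

For $(v,s)\in\mathbb R^d\times\mathbb R$, write $v=v_1e+v_\perp$ with $v_\perp\perp e$, and set $n:=s-\theta v_1$. Differentiating twice in the direction $(v,s)$ gives

$$r^{2-\gamma}D^2\rho[(v,s)]=F''n^2-2(1-\gamma)F'nv_1-\theta F'|v_\perp|^2+\gamma F\big(|v_\perp|^2-(1-\gamma)v_1^2\big).$$

Together with (6.4), these formulas give (6.2).

Now sum the last identity over the columns of $S$. With $N:=|S_Y-S_X^\top\theta e|$, we have $\sum n^2=N^2$ and $\sum|v|^2\le N^2$. By the Cauchy-Schwarz inequality and (6.4),

$$r^{2-\gamma}\operatorname{Tr}[SS^\top D^2\rho]\le\big(F''+(2+\theta^-)F'+\gamma\big)N^2\le-F'N^2.$$

This proves (6.3). $\square$

### 6.2 Comparison of two trajectories

In this subsection, $Z$ and $Z'$ solve (1.2) on an interval $I=[s,s']\subset[0,T]$, with controls $\nu,\nu'\in\mathcal U$ and $\mathcal F_s$-measurable initial values. We write $\zeta=(\xi,\eta):=Z-Z'$.

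**Lemma 6.2.** *Assume $H(R;\kappa,k)$ with $\lambda:=\kappa R\ge1$, and let $\gamma:=e^{-(\lambda+4)^2/2}$. For all $a,b>0$,*

$$\mathbb P\Big[\,|\zeta_s|\le a,\quad \eta\ge-R|\xi|-a\text{ on }I,\quad\max_I|\zeta|\ge b\,\Big]\le e^M(a/b)^\gamma .$$

*Here $M\le C(2+R+k+\kappa+\kappa^{-1})^C$, where $C$ depends only on $d$, $T$ and the Lipschitz constants of the coefficients.*

**Proof.** The letter $M$ denotes varying constants that obey such a bound. Work on the event $A:=\{|\zeta_s|\le a\}$. Let $\tau$ be the first time at which $\eta<-R|\xi|-a$ or $|\zeta|\ge b$, capped at $s'$. Set

$$\bar\zeta=(\bar\xi,\bar\eta):=(\xi/\kappa,\ \eta+2a).$$

On $[s,\tau]$ we have $\bar\eta+\lambda|\bar\xi|\ge a$. Thus $\bar\zeta\in\Gamma$, $a\le2\lambda|\bar\zeta|$ and $|\zeta|\le M|\bar\zeta|$.

The drift of $\bar\zeta$ is bounded by $M(|\nu-\nu'|+|\bar\zeta|)$. Its volatility is $S+E$, where $|E|\le M|\bar\zeta|$ and

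$$S_X:=\kappa^{-1}\big(\sigma_X(X,\nu)-\sigma_X(X,\nu')\big),\qquad S_Y:=\sigma_Y(Z,\nu)-\sigma_Y(Z,\nu').$$

For $|p|\le\lambda$, the vector $S_Y-S_X^\top p$ equals $N^\nu(Z,p/\kappa)-N^{\nu'}(Z,p/\kappa)$. By $H(R;\kappa,k)$, its norm is at least $|S_X|$ and at least $|\nu-\nu'|/k$. Also $|S|\le M|\nu-\nu'|$. By Lemma 6.1 and Young's inequality, the drift of $\rho(\bar\zeta)$ is at most

$$\frac{\partial_\eta\rho}{|\bar\zeta|}\Big(-\frac{|\nu-\nu'|^2}{4k^2}+M|\nu-\nu'||\bar\zeta|+M|\bar\zeta|^2\Big)\le M|\bar\zeta|\,\partial_\eta\rho\le M\rho .$$

So $e^{-M(\cdot-s)}\rho(\bar\zeta)$, stopped at $\tau$, is a non-negative local supermartingale. This gives $\mathbb E[\rho(\bar\zeta_\tau)\mathbf 1_A]\le e^Ma^\gamma$. On the event in the statement, $\rho(\bar\zeta_\tau)\ge b^\gamma/M$. Markov's inequality concludes the proof. $\square$

**Corollary 6.1.** *In cases (L) and (K), for every $\varepsilon>0$ there is $\delta>0$, independent of $I$, $Z$ and $Z'$, such that $\Delta(\cdot,Z)\ge0$ on $I$ implies*

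$$\mathbb P\big[\max_I|Z-Z'|\ge\varepsilon\big]\le\varepsilon+\mathbb P\big[|Z_s-Z'_s|>\delta\big]+\mathbb P\big[\max_I\Delta(\cdot,Z')\ge\delta\big].$$

**Proof.** Outside the two events on the right, $|\zeta_s|\le\delta$ and $\eta\ge-\omega_w(|\xi|)-\delta$ on $I$.

In case (L), apply Lemma 6.2 with $R=L$, $b=\varepsilon$ and $a=\delta$ small.

In case (K), take $\delta=r_n$. By (6.1), Lemma 6.2 applies with $R=R_n$, $b=\varepsilon$ and $a=a_n:=(R_n+1)r_n$. The corresponding $M_n$ is bounded by a power of $\log\log(1/r_n)$, while

$$\gamma_n\log(\varepsilon/a_n)=\big(\log(1/r_n)\big)^{1-c^2\kappa^2/2+o(1)}.$$

Since $c^2\kappa^2<2$, the bound $e^{M_n}(a_n/\varepsilon)^{\gamma_n}$ tends to $0$. Take $n$ large. $\square$

### 6.3 The boundary process and the boundary values

**Proof of Proposition 3.1.** Lemma A.1 in the Appendix provides trajectories $\check Z^m$, started from $(t,\hat z)$ and not necessarily admissible, such that

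$$\mathbb P\big[\max_{[t,T]}\Delta(\cdot,\check Z^m)\ge1/m\big]\le1/m.\tag{6.5}$$

Let $\tilde Z^n$ be an admissible trajectory from $(t,x,w(t,x)+1/n)$. By (2.1) and Corollary 6.1, $\max_{[t,T]}|\tilde Z^n-\check Z^m|\to0$ in probability as $n,m\to\infty$. Both sequences are therefore Cauchy, uniformly in probability, and have a common continuous limit $\hat Z$. The first sequence gives $\Delta(\cdot,\hat Z)\ge0$, and the second gives $\Delta(\cdot,\hat Z)\le0$.

Now let $Z^n:=Z^{\nu^n}_{t_n,z_n}$ be as in the statement, and put $s_n:=t\vee t_n$. We claim that $Z^n(s_n)\to\hat z$ in probability. This is clear along the indices with $t_n\ge t$. Along the others, apply Corollary 6.1 on $[t_n,t]$, taking for $Z'$ the trajectory from $(t_n,z_n)$ with a fixed constant control. That trajectory tends to $\hat z$ uniformly on $[t_n,t]$ in probability, so its slack tends to $0$. The claim follows.

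We also have $\check Z^m(s_n)\to\hat z$ in probability as $n,m\to\infty$. Corollary 6.1 on $[s_n,T]$ then gives $\max_{[s_n,T]}|Z^n-\check Z^m|\to0$ in probability, which proves the result. $\square$

**Proof of part 1 of Theorems 3.1–3.3.** Let $m_{t,x}$ be the law of $\hat Z(T)$. Let $(t_n,z_n)\to(t,\hat z)$ with $\Delta(t_n,z_n)>0$, and choose $1/n$-optimal controls $\nu^n$. Proposition 3.1 gives $V(t_n,z_n)\to\mathbb E[f(\hat Z(T))]$. This is the Dirichlet reduction.

It remains to prove (3.2) in case (L). Let $\hat Z$ and $\check Z^m$ start from $\hat z=(\hat x,w(t,\hat x))$, and let $Z$ be admissible from $(t,z)$. Apply Lemma 6.2 to $Z$ and $\check Z^m$, with $R=L$ and $a=|z-\hat z|$. Letting $m\to\infty$ and using (6.5), we obtain

$$\mathbb P\big[|Z(T)-\hat Z(T)|>b\big]\le e^M\big(|z-\hat z|/b\big)^\gamma .$$

Integrating over $b\in(0,1)$ gives $\mathbb E[1\wedge|Z(T)-\hat Z(T)|]\le2e^M|z-\hat z|^\gamma$. This bound does not depend on the control, so (3.2) follows. $\square$

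## Appendix: Staying almost below the graph

We adapt the method of [8] to a moving set and unbounded controls. We use the following standard form of the comparison principle, obtained by doubling variables [10, Theorem 3.2 and Example 3.6]. Let $U'\subset U$ be compact and $\beta>0$. Suppose that, in an open set, $v$ is an upper-semicontinuous viscosity subsolution of $-\inf_{u\in U'}\mathcal L^u_Z\varphi=0$, and $B$ is a continuous viscosity supersolution of $-\inf_{u\in U'}\mathcal L_Z^u\varphi=\beta$. Then $v-B$ has no local maximum in that set.

**Lemma A.1.** *In cases (L) and (K), for every $\delta>0$, the function*

$$v(t,z):=\inf_{\nu\in\mathcal U^t}j(t,z;\nu),\qquad j(t,z;\nu):=\mathbb P\big[\max_{[t,T]}\Delta(\cdot,Z^\nu_{t,z})\ge\delta\big],$$

*vanishes on $\{\Delta\le0\}$.*

**Proof.** Let $K_t:=\{z:\Delta(t,z)\le0\}$ and $\mathbf d(t,z):=\operatorname{dist}(z,K_t)$. The function $\mathbf d$ is continuous, has linear growth, and satisfies $\Delta\le\mathbf d+\omega_w(\mathbf d)$. Fix $\varepsilon>0$. Below, the constants $C$ do not depend on $\varepsilon$.

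**1. Normals have bounded slope.** Suppose that $h:=\mathbf d(t,z)>\varepsilon/2$. Let $z'$ be a nearest point of $K_t$; it lies on the graph of $w(t,\cdot)$. Put $n=(n_x,n_y):=(z-z')/h$. Since $K_t$ contains the downward ray from $z'$, we have $n_y\ge0$.

In case (L), $K_t$ contains the cone $z'+\{\eta\le-L|\xi|\}$, so $|n_x|\le Ln_y$.

In case (K), use (6.1) to choose $R\ge1$ and $a>0$ with $Ra\le\varepsilon/10$ and $\omega_w(r)\le Rr+a$ for all $r$. Write $n_x=|n_x|e$ with $|e|=1$, and set $q:=(ae/R,-2a)$. Then $z'+q\in K_t$, so $2h\langle n,q\rangle\le|q|^2\le5a^2$. This gives $|n_x|\le2Rn_y+1/2$, and therefore $n_y\ge1/(6R)$.

In both cases $n_y>0$, and $|n_x|/n_y\le R_\varepsilon$ for a constant $R_\varepsilon$ at which condition $H$ holds.

**2. An inequality for the distance.** Suppose that a smooth $\varphi$ touches $\mathbf d$ from below at $(t,z)$, with $0<t<T$ and $h>\varepsilon/2$. We claim that some $u\in U$ satisfies

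$$|u|\le C_\varepsilon(1+|z|),\qquad|\sigma_Z(z,u)^\top D\varphi(t,z)|\le Ch,\qquad\mathcal L^u_Z\varphi(t,z)\le Ch.\tag{A.1}$$

Near $z$ we have $\varphi(t,\cdot)\le|\cdot-z'|$, with equality at $z$. Hence $D\varphi(t,z)=n$ and $A:=D^2\varphi(t,z)\le I/h$. Put $P:=(I-hA/2)^{-1}$. For each $\xi'$, the vector $\xi=P\xi'$ maximizes $A[\xi]-2|\xi-\xi'|^2/h$. Define

$$\chi(s,\tilde z):=\varphi\big(s,z+P(\tilde z-z')\big)-\big|z+P(\tilde z-z')-\tilde z\big| .$$

Near $(t,z')$, we have $\chi(s,\tilde z)\le0$ whenever $\tilde z\in K_s$. At $(t,z')$, we have $\chi=0$, $\partial_t\chi=\partial_t\varphi(t,z)$, $D\chi=n$, and

$$D^2\chi[\xi']\ge A[P\xi']-|P\xi'-\xi'|^2/h\ge A[\xi]-2|\xi-\xi'|^2/h\qquad\text{for all }\xi,\xi'.\tag{A.2}$$

Since $n_y>0$, we can write locally $\chi=c_0\cdot(\tilde y-\phi(s,\tilde x))$, with $c_0>0$ and $\phi$ smooth. Then $\phi$ touches $w$ from above at $(t,x')$, and $D\phi(t,x')=-n_x/n_y$. Assumption 2.1 provides $u\in U$ with

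$$\sigma_Z(z',u)^\top n=0,\qquad\mathcal L^u_Z\chi(t,z')=c_0\,(\mu_Y(z',u)-\mathcal L^u_X\phi(t,x'))\le0 .$$

The first inequality in Definition 2.2, with a fixed $u'\in U$, gives the bound on $|u|$. Lipschitz continuity of $\sigma_Z$ gives the second bound in (A.1). Finally, apply (A.2) to corresponding columns of $\sigma_Z(z,u)$ and $\sigma_Z(z',u)$. This yields

$$\mathcal L^u_Z\varphi(t,z)\le\mathcal L_Z^u\chi(t,z')+|\mu_Z(z,u)-\mu_Z(z',u)|+|\sigma_Z(z,u)-\sigma_Z(z',u)|^2/h\le Ch .$$

**3. A supersolution.** Let $\mathcal G\varphi$ be the infimum of $\mathcal L^u_Z\varphi$ over $u\in U$ with $|u|\le C_\varepsilon(1+|z|)$. We enlarge $C_\varepsilon$ so that this set is never empty. Define

$$\Psi(h):=\varepsilon+\varepsilon^{-2}\big((h-\varepsilon)^+\big)^3,\qquad\text{so that}\qquad h\Psi'+h^2\Psi''\le C\Psi.$$

We claim that $\mathcal G\,\Psi(\mathbf d)\le C\,\Psi(\mathbf d)$ in the viscosity sense for $0<t<T$. On $\{\mathbf d<\varepsilon\}$ the function is constant, so this is clear. On $\{\mathbf d>\varepsilon/2\}$, apply (A.1) and the chain rule to the strictly increasing function $\Psi(h)+\iota h$, and let $\iota\downarrow0$.

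It follows that, for a suitable $\Lambda$ independent of $\varepsilon$, a suitable $\Lambda_\varepsilon$, and any $\beta>0$, the function

$$B(t,z):=e^{\Lambda(T-t)}\Psi(\mathbf d(t,z))+\beta e^{\Lambda_\varepsilon(T-t)}(1+|z|^2)+\beta/t$$

is a viscosity supersolution of $-\mathcal G\varphi=\beta$.

**4. The function $v$ is a subsolution.** Conditioning on $\mathcal F_t$ shows that the infimum defining $v$ may be taken over all of $\mathcal U$; see [6, Remark 5.2]. Each $j(\cdot;\nu)$ is upper-semicontinuous, because trajectories depend continuously in probability on their initial data and the event is closed. So $v$ is upper-semicontinuous.

By the Lindelöf property, $v(t+s,\cdot)$ is the infimum of countably many functions $j(t+s,\cdot;\nu_i)$ with $\nu_i\in\mathcal U^{t+s}$. Use a constant control $u$ up to time $t+s$, then the best of $\nu_1,\dots,\nu_m$, and let $m\to\infty$. If $t<T$ and $\Delta(t,z)<\delta$, the slack reaches $\delta$ before $t+s$ with probability $o(s)$. Hence

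$$v(t,z)\le\mathbb E\big[v(t+s,Z^u_{t,z}(t+s))\big]+o(s).\tag{A.3}$$

Thus $v$ is a viscosity subsolution of $-\mathcal L_Z^u\varphi=0$ on $\{0<t<T,\ \Delta<\delta\}$, for every $u\in U$.

**5. Conclusion.** The inequality $\Psi(\mathbf d)\le1$ implies $\mathbf d\le\varepsilon+\varepsilon^{2/3}$. Take $\varepsilon$ so small that it also implies $\Delta<\delta$.

Suppose that $v-B$ has a positive supremum on $(0,T]\times\mathbb R^{d+1}$. Since $v\le1$, the supremum is attained, at a point where $\Delta<\delta$. This point has $t<T$, because $v(T,z)=0$ when $\Delta(T,z)<\delta$. Near it, the controls in $\mathcal G$ lie in a fixed compact set $U'$. This contradicts the comparison principle.

Hence $v\le B$. Letting $\beta\downarrow0$ gives $v\le e^{\Lambda T}\varepsilon$ on $\{t>0,\ \mathbf d\le\varepsilon\}$. Letting $s\downarrow0$ in (A.3) extends this bound to $\{0\}\times K_0$. Finally, let $\varepsilon\downarrow0$. $\square$
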